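# Model Selection from Posterior Imputations in Mixed Effects and Other Latent Variable Models

Claude

*Autonomous unpublished manuscript*

**Summary.** We determine how many imputations of the latent variables are needed to choose among fitted models whose likelihood cannot be computed. There are $n$ independent and identically distributed subjects. The model is correctly specified, with a positive density and a log-likelihood that is Lipschitz in a bounded parameter. It may be singular or unidentifiable. Fits of nearly maximal likelihood and exact posterior draws are taken as given.

Suppose the wrong candidates lie at distance $\delta$ from the truth, in a Hellinger-type distance weighted by posterior overlap, with $\delta^2\ge C(\log n)/n$. For a fixed dimension, number of candidates and error probability, we show that order $\delta^{-2}\log(1/\delta)$ imputations suffice. In the worst case this order is necessary for procedures that see the model only through posterior draws and evaluations of the complete data density. At the resolution of BIC, it amounts to a bounded average number of imputations per subject. Estimating the log-likelihood ratio with bounded error can require order $n$ per subject.

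We also show that the $\mathrm{IC}_Q$ criterion with the BIC penalty is inconsistent in smooth, finite-order identifiable models with regular complete data and singular observed information. In identifiable normal and logistic mixed models with bounded clusters and nondegenerate designs, it keeps all null random effects with limiting probability at least one half. A replacement using four imputations per subject and candidate is consistent there.

**Key words:** Bridge sampling; EM algorithm; $\mathrm{IC}_Q$ criterion; Random effects selection; Singular information.

## 1. Introduction

The likelihood of a mixed effects model, a mixture, or a model with missing data is an integral over unobserved variables. Likelihood criteria can select such models consistently even when the information matrix is singular (Keribin, 2000; Drton and Plummer, 2017), but they need the value of the integral. The Monte Carlo EM algorithm does not supply it. It supplies fitted parameters and draws from the posterior distribution of the latent variables, which we call imputations.

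There are two established ways to select a model from this output. The first estimates the likelihood by importance, bridge or path sampling (Meng and Wong, 1996; Gelman and Meng, 1998). Monte Carlo errors then accumulate over subjects. The second replaces the log-likelihood by the $Q$-function of the EM algorithm (Cavanaugh and Shumway, 1998; Claeskens and Consentino, 2008; Ibrahim, Zhu, and Tang, 2008). Ibrahim, Zhu, Garcia, and Guo (2011) used the resulting $\mathrm{IC}_Q$ criterion, with a BIC-type penalty, to select fixed and random effects together, and their approach underlies later software (Heiling et al., 2023). Their justification of this penalty assumes that a difference of $Q$-functions is bounded in probability.

This article asks how much EM output is needed to select a model as sensitively as BIC does. For Lipschitz models of fixed dimension, we give a procedure whose number of imputations has the optimal worst-case order among black-box procedures. It needs order $n$ imputations at a resolution where estimating the log-likelihood ratio with bounded error needs order $n^2$. We also show that the boundedness assumption behind $\mathrm{IC}_Q$ fails in standard mixed models as soon as one candidate random effect is null. To our knowledge these results are new.

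Several ingredients are known. The identity in Section 2.3 is a form of the bridge identity of Bennett (1976) and Meng and Wong (1996). Vuong (1989) used squared individual log-likelihood ratios to decide whether two models are equivalent. Taking the smallest acceptable model is the fence principle of Jiang et al. (2008). Spreading effort over scales goes back to Levin (1987), and sequential tests have been used to search for a biased coin (Chandrasekaran and Karp, 2014; Jamieson, Haas, and Recht, 2016). Rotnitzky et al. (2000) established slow convergence of the maximum likelihood estimate (MLE) when the information loses one rank. Ekvall and Bottai (2022) studied the singularity caused by null random effects.

Section 2 defines the models and procedures, and Section 3 states the theorems. Section 4 works out an example exactly, and Section 5 discusses limitations. The full assumptions and all proofs are in the Appendix.

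## 2. Model Selection for Latent Variable Models

### 2.1 Model Formulation

Let $(y_i,b_i)$, $i=1,\dots,n$, be independent with density $f_{\theta^*}$. Here $f_\theta(y,b)>0$, and $\theta$ ranges over a set $\Theta$ contained in a ball of radius $R$ in $\mathbb R^d$. Only $y_i$, which includes any covariates, is observed. Write
$$p_\theta(y)=\int f_\theta(y,b)\,db,\qquad \pi_\theta(b\mid y)=\frac{f_\theta(y,b)}{p_\theta(y)},\qquad \ell(\theta)=\sum_{i=1}^n\log p_\theta(y_i).$$

There are $m$ candidate models $\Theta_S\subseteq\Theta$, including the full model $\Theta$. Each has an integer size $|S|\in[0,d]$. A candidate is *correct* if it contains a $\theta$ with $p_\theta=p_{\theta^*}$. We assume that there is a unique smallest correct candidate $T$. Each candidate comes with a fit $\hat\theta_S\in\Theta_S$, which may be penalized. The fit of the full model is $\hat\theta_0$.

The main example is the mixed model with linear predictor
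$$\eta_i=X_i\beta+Z_i\Gamma b_i,\qquad b_i\sim N_q(0,I),\qquad D=\Gamma\Gamma^{\mathsf T}.\tag{1}$$
The matrix $\Gamma$ is lower triangular unless stated otherwise. Random effect $j$ is *null* if $D^*_{jj}=0$ and *active* otherwise. A candidate sets some entries of $\beta$ and some rows of $\Gamma$ to zero. Its size is the number of free parameters in $(\beta,D)$.

### 2.2 The $\mathrm{IC}_Q$ Criterion

Let $Q(\theta\mid\theta')=\sum_i\int\log f_\theta(y_i,b)\,\pi_{\theta'}(b\mid y_i)\,db$. With $\hat\theta_0$ an MLE, the criterion of Ibrahim et al. (2011) minimizes
$$\mathrm{IC}_Q(S)=-2Q(\hat\theta_S\mid\hat\theta_0)+c_n|S|,$$
where $c_n\ge0$. The BIC-type choice is $c_n=\log n$. We assume that $Q$ is computed exactly.

### 2.3 Bridge Selection Procedure

For two parameter values $\theta$ and $\theta'$, define
$$w(y,b)=\frac{f_\theta(y,b)-f_{\theta'}(y,b)}{f_\theta(y,b)+f_{\theta'}(y,b)},\qquad h(y)=\tfrac12\{E_\theta(w\mid y)+E_{\theta'}(w\mid y)\}.$$
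A *batch of size $L$* consists of $L$ independent imputations from each of the two posteriors. The average $\hat h$ of the $2L$ values of $w$ is unbiased for $h(y)$ and lies in $[-1,1]$.

Put $O(y)=\int f_\theta f_{\theta'}/(f_\theta+f_{\theta'})\,db$. The two conditional expectations above equal $1-2O/p_\theta$ and $2O/p_{\theta'}-1$. Therefore
$$h=\omega\tau,\qquad \omega=O\Big(\frac1{p_\theta}+\frac1{p_{\theta'}}\Big),\qquad \tau=\frac{p_\theta-p_{\theta'}}{p_\theta+p_{\theta'}}.\tag{2}$$
The function $xx'/(x+x')$ is concave and homogeneous, so the overlap $\omega$ lies in $(0,1]$. Thus $h(y)=0$ exactly when the two observed data likelihoods agree at $y$, however different the posteriors are.

Fix integers $J,N\ge1$. To examine candidate $S$, take $(\theta,\theta')=(\hat\theta_S,\hat\theta_0)$ and do the following, independently for $j=1,\dots,J$.

1. Choose a subject uniformly at random and set a counter to 1.
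2. Draw a new batch of size $L_j=\lceil 9J/j\rceil$ for that subject. Add 1 to the counter if $\hat h^2>j/J$, and subtract 1 otherwise.
3. Repeat step 2 until the counter reaches 0.

Accept $S$ if all $J$ counters reach 0 within a total of $N$ imputations. Otherwise stop at the budget and reject $S$. The selected model $\hat S$ is a smallest accepted candidate, or the full model if none is accepted.

For model (1) there is a simpler version. Represent every fit by the symmetric root $\Gamma=D^{1/2}$. For each subject compute $\hat h_i'$ and $\hat h_i''$ from two independent batches of size 1, and minimize
$$\mathrm{IC}_B(S)=4\max\Big(0,\sum_{i=1}^n\hat h_i'\hat h_i''\Big)+c_n|S|.\tag{3}$$

## 3. Theoretical Results

Let $\omega_0(y)$ be the infimum of $\omega(y)$ over pairs in $\Theta$. Define the distance of $\theta$ from the truth by
$$\Delta(\theta)^2=E\Big[\omega_0(y_1)^2\Big\{\frac{p_\theta(y_1)-p_{\theta^*}(y_1)}{p_\theta(y_1)+p_{\theta^*}(y_1)}\Big\}^2\Big].$$
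The problem is *$\delta$-separated* if $\Delta\ge\delta$ on $\Theta_S$ for every $S\ne T$ with $|S|\le|T|$. For logistic mixed models with bounded covariates, cluster sizes and parameters, $\Delta$ is equivalent to the Hellinger distance.

The first theorem needs only one regularity condition.

**(C1)** For all $\theta,\theta'\in\Theta$, $|\log p_\theta(y)-\log p_{\theta'}(y)|\le M(y)\|\theta-\theta'\|$, where $EM(y_1)\le\mu$ and $0<\mu<\infty$.

Let $H_n$ be the logarithm of the size of a smallest $1/(n\mu)$-net in $\Theta$. Then $H_n\le d\log(1+2nR\mu)$.

**Theorem 1.** *Assume (C1) and $\delta$-separation. Let $\varepsilon\in(0,1)$ and $a\ge0$ satisfy*
$$P\big[\min\{\ell(\hat\theta_0),\ell(\hat\theta_T)\}<\ell(\theta^*)-a\big]\le\varepsilon.\tag{4}$$
*Put $B=2H_n+a+4/\varepsilon$. If $n\delta^2\ge10B$, then*
$$P(\hat S\ne T)\le4\varepsilon+\frac{16JB}{n}+\frac{40J(1+\log J)}{N}+2m\,e^{-J\delta^2/32}.\tag{5}$$
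*In particular, for fixed $d,m,R,\mu$:*

*(i) Fix $\varepsilon$ and let $a=O(\log n)$. There is a constant $C$ such that, whenever $C(\log n)/n\le\delta^2\le1/4$, some $J$ and some $N\le C\delta^{-2}\log(1/\delta)$ give $P(\hat S\neq T)\le7\varepsilon$.*

*(ii) Take $N=n$ and $J=\lceil n/c_n\rceil$, where $c_n/\log n\to\infty$ and $c_n=o(n)$. If both fits in (4) have log-likelihood at least $\ell(\theta^*)-O_p(\log n)$, and $n\delta^2/c_n\to\infty$, then $P(\hat S=T)\to1$.*

Exact MLEs satisfy (4) with $a=0$. The true parameter may vary with $n$.

If the problem is fixed, $\Theta$ and the candidates are compact, and $f_\theta$ is continuous in $\theta$, then separation holds for some $\delta>0$. Indeed, Fatou's lemma and compactness give $\omega_0>0$. The continuous function $\Delta$ then vanishes only where $p_\theta=p_{\theta^*}$. This covers overfitted mixtures and other unidentifiable models that satisfy (C1).

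For the lower bounds, a *query* is an evaluation of $f_\theta(y,b)$ or a draw from $\pi_\theta(\cdot\mid y)$, with arguments chosen adaptively. A *black-box procedure* knows the sample spaces, data, candidates and fits, and learns about $f$ only through queries. The procedure of Section 2.3 makes at most $3N$ queries per candidate.

**Theorem 2.** *Consider the problems satisfying (C1) with $\Theta=[0,1/2]$, $\mu=1$ and $m=2$, whose fits satisfy $\min\{\ell(\hat\theta_0),\ell(\hat\theta_T)\}\ge\ell(\theta^*)$. There is an absolute constant $c>0$ such that the following hold for all $n\ge1$, all $0<\delta\le c$, and every black-box procedure making at most $N$ queries.*

*(i) If the procedure selects $T$ with probability at least $3/4$ in every $\delta$-separated problem, then $N\ge c\,\delta^{-2}\log(1/\delta)$.*

*(ii) If the procedure estimates $\ell(\hat\theta_S)-\ell(\hat\theta_0)$ for the smaller candidate $S$, then its mean squared error is at least $c\min(n\delta^2,n^2/N)$ in some problem with $|\log(p_{\hat\theta_S}/p_{\hat\theta_0})|\le\delta$.*

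Theorems 1(i) and 2(i) match, including the logarithm. In regular models, BIC detects departures once $\delta^2$ is a sufficiently large multiple of $(\log n)/n$. At that resolution the optimal number of queries is of order $n$. By Theorem 2(ii), estimating the log-likelihood ratio with bounded mean squared error at the same resolution can require order $n^2$.

We now turn to $\mathrm{IC}_Q$, with $\theta^*$ and the closed candidate sets fixed. Assumption (C2) says that the complete data model is regular. Assumption (C3) says that the observed data model is smooth and identifiable to some finite order near $\theta^*$. Let $I(\theta^*)$ be the Fisher information of $p_\theta$ in the full model.

**Theorem 3.** *Assume (C1)–(C3). Suppose that $T$ is not the full model, $\hat\theta_0$ is an MLE, and $\hat\theta_T-\theta^*=O_p(n^{-1/2})$.*

*(i) If $I(\theta^*)$ is nonsingular and $\hat\theta_0\to\theta^*$ in probability, then $\mathrm{IC}_Q$ is consistent whenever $c_n\to\infty$ and $c_n=o(n)$.*

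*(ii) If $I(\theta^*)$ is singular, of any rank, and $c_n=o(\sqrt n)$, then $\limsup_nP(\mathrm{IC}_Q\text{ selects }T)\le1/2$.*

More can be said for mixed models. Assumption (C4) specifies a normal or logistic model (1) with bounded covariates and cluster sizes. It requires identifiability and nonsingular information in terms of $(\beta,D)$, and a nonsingular covariance matrix for the active random effects.

**Theorem 4.** *Assume (C4), let at least one random effect be null, and let $\hat\theta_0$ be an MLE. There is a number $\nu\in(0,1/2]$, defined in the proof, with the following properties.*

*(i) If $c_n=o(\sqrt n)$, then with probability at least $1-\nu-o(1)$, $\mathrm{IC}_Q$ keeps every null random effect. This holds whatever the other fits are.*

*(ii) Suppose that a null effect is listed before an active one, and that the columns of $\hat\Gamma_T$ belonging to null effects are zero. Then $\limsup_nP(\mathrm{IC}_Q\text{ selects }T)\le1-\nu$ for every $c_n=o(n)$. If $c_n=o(\sqrt n)$, this probability tends to 0.*

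*(iii) If the fit of $T$ is root-$n$ consistent for $\beta$, $D$ and any error variance, then $\mathrm{IC}_B$ is consistent whenever $c_n\to\infty$ and $c_n=o(n)$.*

Part (i) applies to any SCAD or adaptive lasso path that includes the unpenalized fit. The convention in part (ii) holds when the smaller model is fitted separately and padded with zeros.

Theorem 2 of Ibrahim et al. (2011) treats penalties larger than $\sqrt n$ in its second part. Its third part allows any diverging penalty, provided the $Q$-difference is $O_p(1)$. Theorem 4 shows that this proviso fails for the comparison of the true and full models.

## 4. A Random Intercept Example

Let $y_{ij}=\gamma b_i+e_{ij}$ for $j=1,\dots,r$, with independent standard normal $b_i$ and $e_{ij}$. Suppose $\gamma^*=0$, and leave $\gamma$ unrestricted. Put $x=n^{-1}\sum_ir\bar y_i^2$, so that $nx\sim\chi^2_n$. The MLE satisfies $r\hat\gamma^2=(x-1)_+$.

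When $x>1$,
$$\sum_iE_{\hat\gamma}(b_i^2\mid y_i)=n\{1/x+(x-1)/x\}=n.$$
Since $Q(\cdot\mid\hat\gamma)$ is quadratic with its maximum at $\hat\gamma$,
$$2\{Q(\hat\gamma\mid\hat\gamma)-Q(0\mid\hat\gamma)\}=nr\hat\gamma^2=(nx-n)_+ .$$

With the BIC penalty, $\mathrm{IC}_Q$ therefore keeps the null intercept with probability exactly $P(\chi_n^2>n+\log n)$. This is about 0.36, 0.43 and 0.47 at $n=10^2$, $10^3$ and $10^4$. The likelihood ratio statistic is $n(x-1-\log x)1(x>1)$, which is bounded in probability.

The two statistics differ because the observed data depend on $\gamma^2$ to first order, whereas the complete data depend on $\gamma$. An estimate of size $n^{-1/4}$ is noise for the former and a strong signal for the latter.

## 5. Discussion

Fits with almost the same likelihood can give very different posterior distributions to the latent variables. The $Q$-function counts this difference as lack of fit. The contrast in (2) removes it for each subject, and its mean square can be tested much more cheaply than the sum of the log-likelihood ratios can be estimated.

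The results have several limits.

- The imputation counts exclude the cost of fitting the candidates.
- Imputations are assumed exact. If each is within total variation distance $\zeta$ of its target, conditionally on the past, a coupling adds at most $mN\zeta$ to (5).
- The lower bounds are worst-case bounds. A model with known structure may be cheaper.
- The results on $\mathrm{IC}_Q$ are asymptotic and concern an unpenalized reference fit.

The constants in (5) have not been optimized, and we report no simulations. For mixed models, (3) is the simpler procedure to implement. Misspecified models remain to be studied.

## Appendix: Assumptions and Proofs

### A.1 Assumptions

**(C2)** $\Theta$ is compact and convex, and $\mathcal F=\{\theta:p_\theta=p_{\theta^*}\}$ lies in its interior. Distinct parameters give distinct complete data distributions. The function $\log f_\theta$ is twice continuously differentiable in $\theta$, and $-E_\theta\nabla^2\log f_\theta$ is positive definite on $\mathcal F$. Derivatives may be taken under integrals over $b$. The expectations under $\pi_{\theta'}(\cdot\mid y)$ of $\log(f_\theta/f_{\theta^*})$ and of its first two derivatives are continuous in $(\theta,\theta')$ and dominated by an integrable function of $y_1$.

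**(C3)** There are an integer $\kappa\ge1$, a constant $c>0$ and a ball $\mathcal U$ around $\theta^*$ on which $\|p_\theta-p_{\theta^*}\|_1\ge c\|\theta-\theta^*\|^\kappa$. On $\mathcal U$, the derivatives of $\log p_\theta(y_1)$ of orders $1,\dots,2\kappa+1$ are continuous and dominated by a variable with finite sixth moment. Also, $\sup_{\mathcal U}p_\theta(y_1)/p_{\theta^*}(y_1)$ has finite second moment.

**(C4)** In (1), the $(X_i,Z_i)$ are independent, identically distributed and bounded, with a bounded number of rows. Given $b_i$, the responses are independent and are either Bernoulli with logit link or normal with variance $\sigma^2$. The parameter set is $\|\beta\|^2+\|\Gamma\|_F^2\le R_0^2$, times a compact interval of positive $\sigma^2$ if that variance is unknown. The point $\theta^*$ is interior. The parameter $\phi=(\beta,D)$, with $\sigma^2$ appended if unknown, is identifiable at $\phi^*$ and has nonsingular information $\mathcal I$ there. The block $D^*_{AA}$ of the active effects is nonsingular.

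Below, $c$ and $C$ are positive constants that may change from line to line.

### A.2 Proof of Theorem 1

For candidate $S$, write $v_S=n^{-1}\sum_ih(y_i)^2$.

**Lemma 1.** *Conditionally on the data and the fits,*
$$P(S\text{ rejected})\le4Jv_S+\frac{40J(1+\log J)}N,\qquad P(S\text{ accepted})\le2e^{-Jv_S/4}.$$

*Proof.* Put $u=j/J$. For a batch in round $j$, Hoeffding's inequality gives
$$P(|\hat h-h|\ge\sqrt u/2)\le2e^{-L_ju/4}<1/4.$$
If the chosen subject has $h^2\le u/4$, the counter moves up with probability at most $1/4$. It then reaches 0 after at most 2 batches on average. If $h^2\ge9u/4$, the counter moves down with probability at most $1/4$. It then ever reaches 0 with probability at most $1/3$.

The probability that some round chooses a subject with $h^2>u/4$ is at most
$$n^{-1}\sum_i\#\{j:j<4Jh(y_i)^2\}\le4Jv_S.$$
If no round does, the expected number of imputations needed is at most $\sum_j4L_j\le40J(1+\log J)$. Markov's inequality gives the first bound.

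Let $q_j$ be the fraction of subjects with $h^2\ge9j/(4J)$. Then
$$\sum_jq_j=n^{-1}\sum_i\lfloor4Jh(y_i)^2/9\rfloor\ge4Jv_S/9-1.$$
Acceptance has probability at most $\prod_j(1-2q_j/3)\le\exp(2/3-8Jv_S/27)$, which gives the second bound. ∎

Write $\lambda_\theta=\log(p_\theta/p_{\theta^*})$ and $\tau_\theta=\tanh(\lambda_\theta/2)$. We use the familiar device of averaging a density with the true one (van de Geer, 2000). For fixed $\theta$,
$$E\prod_i\frac{1+e^{\lambda_\theta(y_i)}}2=1,\qquad E\exp\Big\{\frac{n\Delta(\theta)^2}2-\sum_i(\omega_0\tau_\theta)^2(y_i)\Big\}\le1 .$$
The inequality follows from $e^{-x}\le1-x/2$ on $[0,1]$.

Apply Markov's inequality to both variables at every point of the net, and also to $\sum_iM(y_i)$. With probability at least $1-3\varepsilon$, the logarithms of both variables are at most $H_n+\log(1/\varepsilon)$ on the net, and every $\theta$ has a net point $\theta^\circ$ with $\sum_i|\lambda_\theta-\lambda_{\theta^\circ}|(y_i)\le1/\varepsilon$.

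The functions $\log\{(1+e^x)/2\}$ and $\tanh^2(x/2)$ have Lipschitz constants at most 1 and $1/2$. In particular, $n|\Delta(\theta)^2-\Delta(\theta^\circ)^2|\le1/2$. Put $B_0=H_n+2/\varepsilon$. On the event above, every $\theta\in\Theta$ satisfies
$$\sum_i\log\frac{1+e^{\lambda_\theta(y_i)}}2\le B_0,\qquad \sum_i(\omega_0\tau_\theta)^2(y_i)\ge\frac{n\Delta(\theta)^2}2-B_0.\tag{6}$$

Next,
$$\tanh^2(x/2)\le2\log\cosh(x/2)=2\log\{(1+e^x)/2\}-x.$$
By (4) and (6), with probability at least $1-4\varepsilon$ we have $\sum_i\tau_\theta^2(y_i)\le2B_0+a=B$ at both $\hat\theta_0$ and $\hat\theta_T$.

Combining (2) with $|\tanh(x\pm x')|\le|\tanh x|+|\tanh x'|$ gives
$$\tfrac12(\omega_0\tau_{\hat\theta_S})^2-\tau_{\hat\theta_0}^2\le h^2\le2\tau_{\hat\theta_S}^2+2\tau_{\hat\theta_0}^2 .$$
Summing over subjects,
$$nv_T\le4B,\qquad nv_S\ge n\Delta(\hat\theta_S)^2/4-5B/4\quad\text{for all }S.\tag{7}$$
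Hence $v_S\ge\delta^2/8$ for every $S\ne T$ with $|S|\le|T|$. Lemma 1 and a union bound give (5).

For (i), take $J=\lceil32\delta^{-2}\log(2m/\varepsilon)\rceil$ and $N=\lceil40J(1+\log J)/\varepsilon\rceil$, and use $B=O(\log n)$. For (ii), fix $\varepsilon$ and let $a$ be a large multiple of $\log n$. The last three terms of (5) tend to zero, and $\varepsilon$ is arbitrary. ∎

### A.3 Proof of Theorem 2

*The models.* Let $y=(k,\sigma)$, with $k\in\{1,\dots,K\}$ and $\sigma=\pm1$, and let $b\in\{1,\dots,L\}$. Given labels $\chi_k(b)=\pm1$ whose average over $b$ is $\xi_k\in[-1/2,1/2]$, set
$$f_\theta(k,\sigma,b)=\frac{1+\theta\sigma\chi_k(b)}{2KL},\qquad\text{so that}\qquad p_\theta(k,\sigma)=\frac{1+\theta\sigma\xi_k}{2K}.$$
Take $\theta^*=\hat\theta_0=0$, and let the smaller candidate be $\{1/2\}$. The data are uniform whatever the labels are.

Condition (C1) holds with $M=1$, and so does the condition on the fits. All complete data density ratios lie in $[1/2,2]$, so $\omega_0\ge2/3$. Also $|\tau_{1/2}(k,\sigma)|\ge|\xi_k|/5$. Therefore
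$$\Delta(1/2)^2\ge\frac1{60K}\sum_k\xi_k^2.\tag{8}$$

Arrange the labels of each $k$ uniformly at random, and let $L\to\infty$ through powers of two, rounding $\xi_k$ if needed. A query reveals at most one new label. Up to a total variation error that tends to zero, uniformly over procedures with $N$ queries, that label has probabilities proportional to
$$(1+\xi_k\chi)(1+\theta\sigma\chi),\qquad\chi=\pm1,\tag{9}$$
conditionally on the past. Here $\theta=0$ for an evaluation, and the position of a drawn point carries no information. It suffices to prove both bounds in this limiting experiment. For (ii), note that the target is bounded, so the estimator may be truncated.

*(i)* View $k$ as a coin whose flips have mean $\xi_k$. A label with law (9) can be generated by flipping until a flip is accepted, with acceptance probability $2(1+\theta\sigma\chi)/3\ge1/3$. If coin $k$ is flipped $t_k$ times in all, then $\sum_kEt_k\le3N$.

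Under $P_0$, let every $\xi_k$ be zero, so that the smaller candidate is correct. Under $P_l$, let the $\xi_k$ be independent, equal to $2^{-l}$ with probability $\alpha_l=120\delta^24^l$ and zero otherwise. Use all $l\ge1$ with $\alpha_l\le1/4$. There are at least $c\log(1/\delta)$ such values.

For large $K$, (8) shows that with $P_l$-probability at least 0.99 the full model is $T$ and the problem is $\delta$-separated. The laws of the record of flips under $P_0$ and $P_l$ must then be at total variation distance at least 0.4. Pinsker's inequality gives
$$\mathrm{KL}(P_0,P_l)\ge1/4\quad\text{for every }l.\tag{10}$$

We now bound the sum of these divergences. Fix $l$. Let $R_k$ be the product of $1+2^{-l}\chi$ over the flips of coin $k$, which is a martingale under $P_0$. Then
$$\mathrm{KL}(P_0,P_l)=-\sum_kE_0\log\{1+\alpha_l(R_k-1)\}.$$
Let $\bar R_k$ be this martingale stopped on leaving $(1/2,2)$, and let $\mathcal E_{kl}$ be the event that it leaves. We have $\bar R_k\le3$, $E_0\bar R_k=1$ and $E_0(\bar R_k-1)^2\le4\cdot4^{-l}E_0t_k$. Moreover,
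$$-\log\{1+\alpha_l(R_k-1)\}\le-\log\{1+\alpha_l(\bar R_k-1)\}+4\alpha_l1(\mathcal E_{kl}),$$
because $-\log(1-\alpha_l)\le2\alpha_l$ and $\log(1+2\alpha_l)\le2\alpha_l$. Using $-\log(1+x)\le-x+x^2$ for $x\ge-1/2$, we obtain
$$\mathrm{KL}(P_0,P_l)\le\sum_k\big\{4\alpha_l^24^{-l}E_0t_k+4\alpha_lP_0(\mathcal E_{kl})\big\}.\tag{11}$$

Let $s_k$ be the largest absolute partial sum of the flips of coin $k$. Since $|\log(1+x)-x|\le x^2$ for $|x|\le1/2$, the event $\mathcal E_{kl}$ implies $2^{-l}s_k+4^{-l}t_k\ge\log2$. It therefore implies $4^l\le9(t_k+s_k^2)$. Summing geometric series,
$$\sum_l\alpha_l1(\mathcal E_{kl})\le C\delta^2(t_k+s_k^2),\qquad\sum_l\alpha_l^24^{-l}\le C\delta^2.$$
Doob's inequality gives $E_0s_k^2\le4E_0t_k$. The sum of (11) over $l$ is thus at most $C\delta^2N$. Together with (10), this proves (i).

*(ii)* Take $K\ge n^2$. The observed $k_i$ are distinct with probability at least $1/2$, and we condition on such data. Give the $\xi_k$ independent priors with density $\delta^{-1}\cos^2\{\pi\xi/(2\delta)\}$ on $(-\delta,\delta)$. Each prior has Fisher information $\pi^2/\delta^2$.

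The target is $\Psi=\sum_i\log(1+\sigma_i\xi_{k_i}/2)$. With $\partial=\sum_i\sigma_i\,\partial/\partial\xi_{k_i}$, we have $\partial\Psi\ge2n/5$.

We apply the van Trees argument (Gill and Levit, 1995). Let $V$ be the $\partial$-derivative of the log joint density of $\xi$ and the answers. Each answer (9) contributes a martingale difference with conditional variance at most 4, so $EV^2\le4N+\pi^2n/\delta^2$. Integration by parts gives $E\{(\hat\Psi-\Psi)V\}=E\,\partial\Psi$. By the Cauchy–Schwarz inequality,
$$E(\hat\Psi-\Psi)^2\ge\frac{(2n/5)^2}{4N+\pi^2n/\delta^2}.$$
The worst-case risk is at least the Bayes risk, which proves (ii). ∎

### A.4 Proof of Theorem 3

**Lemma 2.** *Under (C1) and (C2), with probability tending to one, every MLE $\hat\theta_0$ and every $\theta\in\Theta$ satisfy*
$$cn\|\theta-\hat\theta_0\|^2\le Q(\hat\theta_0\mid\hat\theta_0)-Q(\theta\mid\hat\theta_0)\le Cn\|\theta-\hat\theta_0\|^2 .$$

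*Proof.* By the uniform law of large numbers, $\hat\theta_0$ approaches the compact set $\mathcal F$. It is therefore eventually interior, and the gradient of $Q(\cdot\mid\hat\theta_0)$ at $\hat\theta_0$ equals $\nabla\ell(\hat\theta_0)=0$.

The function $n^{-1}\{Q(\theta'\mid\theta')-Q(\theta\mid\theta')\}$ and its Hessian in $\theta$ converge uniformly to continuous limits. For $\theta'\in\mathcal F$, the first limit is $\mathrm{KL}(f_{\theta'},f_\theta)$, which is positive when $\theta\ne\theta'$. The second is positive definite at $\theta=\theta'$. Taylor's theorem gives both bounds in a fixed small ball around $\hat\theta_0$, and compactness gives them outside it. ∎

*An expansion.* Take $\theta^*=0$, and put $\tilde\lambda_\theta=\lambda_\theta-E\lambda_\theta$. Write the Taylor polynomial of $\tilde\lambda_\theta$ of degree $2\kappa$ as $g(\theta)^{\mathsf T}e(y)$. Here $g$ is a polynomial map, and $e$ is a vector of orthonormal, mean-zero functions.

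Choose $e=(e_1,e_2)$ so that $e_1$ spans the scores, and split $g=(g_1,g_2)$ accordingly. Then $Dg_1(0)$ has full row rank, equal to the rank of $I(0)$, and $g_2(\theta)=O(\|\theta\|^2)$.

Since $p_\theta/p_0=e^{\tilde\lambda_\theta}/Ee^{\tilde\lambda_\theta}$, (C3) gives
$$c\|\theta\|^\kappa\le\|p_\theta-p_0\|_1\le2E|e^{\tilde\lambda_\theta}-1|\le C(E\tilde\lambda_\theta^2)^{1/2}.$$
Hence $\|g(\theta)\|\ge c\|\theta\|^\kappa$ near 0. The Taylor remainder is therefore at most $M_1(y)\|\theta\|\,\|g(\theta)\|^2$, where $EM_1^6<\infty$.

Expanding the exponential to second order, and bounding the remainder by the Cauchy–Schwarz inequality, gives
$$-E\lambda_\theta=\log Ee^{\tilde\lambda_\theta}=\tfrac12\|g(\theta)\|^2\{1+O(\|\theta\|)\}.$$
Let $W=(W_1,W_2)=n^{-1/2}\sum_ie(y_i)$, which is asymptotically standard normal. Uniformly near 0,
$$\ell(\theta)-\ell(0)=\sqrt n\,W^{\mathsf T}g(\theta)-\tfrac n2\|g(\theta)\|^2\{1+O_p(\|\theta\|)\}.\tag{12}$$

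*(i)* Here $\|g(\theta)\|\ge c\|\theta\|$, so (12) gives $\hat\theta_0=O_p(n^{-1/2})$. By Lemma 2, the $Q$-difference is $O_p(1)$ for $T$. With probability tending to one, it is nonnegative for all candidates and at least $cn$ for incorrect ones. Consistency follows.

*(ii)* Choose $\rho_n=o(n^{-1/4})$ with $n\rho_n^2/(1+c_n)\to\infty$. By Lemma 2, selection of $T$ implies $\|\hat\theta_0\|\le\rho_n$, except on an event of vanishing probability. On this ball $\sqrt n\,g_2\to0$ uniformly, so
$$\sup_{\|\theta\|\le\rho_n}\ell(\theta)-\ell(0)\le\tfrac12\|W_1\|^2+o_p(1).\tag{13}$$

Because $I(0)$ is singular, there are analytic local coordinates $(u,v)$, centered at 0, with $u=g_1(\theta)$ and $\dim v\ge1$. Fix $v_0\ne0$. The analytic function $t\mapsto g_2(0,tv_0)$ is nonzero for small $t>0$, so its direction converges to a unit vector $z$ as $t\downarrow0$.

For $s\ge0$, choose $t_n\to0$ with $\|g_2(0,t_nv_0)\|=s/\sqrt n$. Since $Dg_2(0)=0$, for every fixed $u$ we have $\sqrt n\,g(u/\sqrt n,t_nv_0)\to(u,sz)$. Substitute these points into (12) and maximize over increasingly fine and large finite grids of $(u,s)$. This gives
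$$\sup_\Theta\ell(\theta)-\ell(0)\ge\tfrac12\|W_1\|^2+\tfrac12(z^{\mathsf T}W_2)_+^2-o_p(1).$$
By (13), $\|\hat\theta_0\|\le\rho_n$ forces $(z^{\mathsf T}W_2)_+^2\le o_p(1)$. The probability of this has limit superior at most $1/2$. ∎

### A.5 Proof of Theorem 4

*Preliminaries.* Under (C4), the first two derivatives of $\log f_\theta$ are bounded by $C(1+\|y\|^2+\|b\|^2)$. Posterior moments of $b$ are bounded by polynomials in $\|y\|$, uniformly in $\theta$. In the normal case this follows from the explicit posterior. In the logistic case it holds because all response probabilities are bounded below. Nonsingularity of $\mathcal I$ implies that of $EX_i^{\mathsf T}X_i$ and $EZ_i^{\mathsf T}Z_i$. Thus (C1) and (C2) hold, and Lemma 2 applies.

The function $\log p$ is three times continuously differentiable in $\phi$, up to the boundary of $D\succeq0$, with derivatives bounded by polynomials in $\|y\|$. In the logistic case this follows from the Gaussian identity
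$$\nabla_\Sigma EF(\eta)=\tfrac12E\nabla^2F(\eta),\qquad\Sigma=\operatorname{cov}(\eta),$$
because the conditional response probabilities $F$ have bounded derivatives of every order.

Let $U_n=n^{-1/2}\nabla_\phi\ell(\phi^*)$. We use the standard limit theorem for a consistent MLE on a convex set with nonsingular information (Self and Liang, 1987; Geyer, 1994). It gives
$$(U_n,\sqrt n(\hat\phi_0-\phi^*))\Rightarrow(U,t),$$
where $U\sim N(0,\mathcal I)$ and $t$ maximizes $t^{\mathsf T}U-t^{\mathsf T}\mathcal It/2$ over the tangent cone at $\phi^*$. By Skorokhod's theorem we may treat this convergence, and that of the $o_p(1)$ terms below, as almost sure.

Let $q_0$ be the number of null effects. The tangent cone requires only that the $q_0\times q_0$ null block $\Omega$ of $t$ be positive semidefinite. After the other coordinates are profiled out, $\Omega$ maximizes
$$\langle G,\Omega\rangle-\tfrac12\langle\Omega,\mathcal J\Omega\rangle\quad\text{over }\Omega\succeq0.$$
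Here $\mathcal J$ is positive definite, and the efficient score $G$ is a nondegenerate centered Gaussian symmetric matrix. We have $\Omega=0$ exactly when $G\preceq0$. Define $\nu=P(G\prec0)$, which lies in $(0,1/2]$.

*(i)* Almost surely, $\Omega\ne0$ implies that every $\Omega_{jj}$ is positive. To see this, write the optimality conditions as $G=\mathcal J\Omega-\Lambda$, with $\Lambda\succeq0$ and $\Lambda\Omega=0$. If $\Omega$ has rank $r\ge1$ and $\Omega_{jj}=0$, its range lies in a fixed hyperplane. Such pairs $(\Omega,\Lambda)$ form a set of dimension at most
$$r(q_0-1-r)+\frac{r(r+1)}2+\frac{(q_0-r)(q_0-r+1)}2=\frac{q_0(q_0+1)}2-r.$$
The corresponding values of $G$ therefore have Lebesgue measure zero.

Thus, on an event of probability $1-\nu$, $\sqrt n\hat D_{jj}$ has a positive limit for every null $j$, where $\hat D$ belongs to the full fit. A fit omitting effect $j$ has a zero $j$th row of $\Gamma$, so its squared distance from $\hat\theta_0$ is at least $\hat D_{jj}$. By Lemma 2, its criterion exceeds that of the full fit by at least $2cn\hat D_{jj}-dc_n$, which tends to infinity.

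*(ii)* Work on the event $G\prec0$. There $\Omega=0$, and the null block of $U-\mathcal It$ equals $G$.

Let $\hat\Sigma\succeq0$ be the Schur complement of $\hat D_{AA}$ in $\hat D$. Then $\sqrt n\hat\Sigma\to0$. Subtracting $s\hat\Sigma$ from the null block is feasible for $0\le s\le1$. Along this segment, the null block of $n^{-1/2}\nabla_\phi\ell$ converges uniformly to $G\prec0$. The subtraction would increase the likelihood if $\hat\Sigma\ne0$, so $\hat\Sigma=0$ eventually.

Let $j$ be the first null index, and let $l>j$ be active. Write $u=\hat\Gamma b$ for the full fit, with $b$ standard normal. Since $\hat\Sigma=0$,
$$u_j=\hat D_{jA}\hat D_{AA}^{-1}u_A.$$
The coefficient of $u_l$, multiplied by $\sqrt n$, has an almost surely nonzero limit. This is because, on our event, the unconstrained coordinates of $t$ equal a nondegenerate Gaussian vector.

The variables $u_1,\dots,u_{j-1}$ are active and span the same space as $b_1,\dots,b_{j-1}$. The variable $u_j$ is not in that space. Hence $\hat\Gamma_{jj}\neq0$, and $b_j=x^{\mathsf T}u_A$ for some $x$ with $x^{\mathsf T}\hat D_{AA}x=1$. It follows that
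$$\|\hat\Gamma_{Aj}\|^2=\|\operatorname{cov}(u_A,b_j)\|^2=\|\hat D_{AA}x\|^2\ge\lambda_{\min}(\hat D_{AA}).$$

The $j$th column of $\hat\Gamma_T$ is zero, so $\|\hat\theta_T-\hat\theta_0\|$ stays bounded away from zero. By Lemma 2, the full model beats $T$ whenever $c_n=o(n)$. This occurs on an event of probability $\nu$. When $c_n=o(\sqrt n)$, part (i) covers the complementary event.

*(iii)* Use symmetric roots throughout. Given the data and the fits, $\sum_i\hat h_i'\hat h_i''$ has mean $nv_S$ and variance
$$\sum_i\{2h(y_i)^2s_i^2+s_i^4\}\le n,\qquad s_i^2=\operatorname{var}(\hat h_i').$$
For an incorrect candidate, $\Delta$ is bounded away from zero. The second bound in (7), which uses only the likelihood of $\hat\theta_0$, then shows that the statistic is at least $cn$ with probability tending to one.

For $T$, we have $\|\hat\phi_T-\hat\phi_0\|=O_p(n^{-1/2})$. By (2) and smoothness in $\phi$,
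$$nv_T\le\tfrac14\sum_i\log^2\{p_{\hat\theta_T}(y_i)/p_{\hat\theta_0}(y_i)\}=O_p(1).$$
For positive semidefinite matrices, the inequality of Powers and Størmer (1970) states that $\|D^{1/2}-D'^{1/2}\|_F^2\le\operatorname{tr}|D-D'|$. Hence $\|\hat\theta_T-\hat\theta_0\|^2=O_p(n^{-1/2})$.

Since $|w|\le|\log(f_{\hat\theta_T}/f_{\hat\theta_0})|/2$, each $s_i^2$ is at most $\|\hat\theta_T-\hat\theta_0\|^2$ times a fixed polynomial in $\|y_i\|$. Therefore $\sum_is_i^4=O_p(1)$. Also $\sum_ih(y_i)^2s_i^2\le nv_T=O_p(1)$.

It follows that $\mathrm{IC}_B(T)=c_n|T|+O_p(1)$. Every other correct candidate has $\mathrm{IC}_B\ge c_n(|T|+1)$, and every incorrect one has $\mathrm{IC}_B\ge cn$ with probability tending to one. ∎
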